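# The Worst-case Accuracy of Local Best-fit Flats in the Presence of Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the local best-fit flats of Zhang, Szlam, Wang and Lerman can approximate an affine subspace when the noise and the outliers are adversarial. Suppose that a fraction $\alpha$ of the data lies within distance $w$ of a unit cube of a $d$-flat and is evenly spread down to scale $w$. Suppose also that $w$ and $\gamma=\ln(1/\alpha)/\ln(1/w)$ are small. We prove that PCA in a ball of random dyadic radius around a random inlier has error $O(\gamma+\sqrt w)$ with probability at least $1/4$. In codimension at least 6, we construct data on which every neighborhood of every data point has error $\Omega(\gamma)$. Thus, with any fixed percentage of outliers, no choice of neighborhoods can guarantee an error below order $1/\ln(1/w)$, although some $d+1$ data points span a flat with error $O(w)$. We also give matching bounds for local $\ell_p$ fits. For $1<p\le2$, fixed $\alpha$ and sufficiently large codimension, the rate is $\gamma^{1/(p-1)}$. For $0<p\le1$, sufficiently small $\alpha$ and codimension at least 6, it is $w^{\Theta(1/\ln(1/\alpha))}$.

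## 1 Introduction

Feature trajectories of rigidly moving objects lie near low-dimensional affine subspaces, and so do images of faces under changing illumination. Hybrid linear modeling (HLM) seeks these subspaces. Formally, one is given a finite set $X\subset\mathbb R^D$, part of which lies near $K$ unknown $d$-flats, and one must estimate the flats and partition the data. The remaining points are outliers.

Zhang, Szlam, Wang and Lerman [17] build the global model from flats fitted to neighborhoods of data points. Their LBF algorithm selects $K$ of these flats, and their SLBF algorithm uses them to form affinities. They choose the size of a neighborhood by means of Jones' $\beta_2$ numbers, and justify this choice for a union of tubes without outliers, at a point far from all the other tubes. They observe robustness to outliers experimentally. They conclude by conjecturing that, apart from two degenerate situations, the local flats approximate the clusters well under noise and outliers.

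Local PCA has since been analyzed under noise and curvature [10, 14, 15] and near intersections [2], and a related local method has been analyzed with randomly sampled outliers [1]. Much more is known about outliers for global estimators [8, 11, 12, 13, 16]. In particular, Maunu and Lerman [16] treat adversarial outliers, and Lerman and Zhang [11, 12] find a phase transition at $p=1$ for global $\ell_p$ minimization in probabilistic models. We know of no earlier upper or lower bound for the best local flat under adversarial outliers.

Here we ask what the heuristic can achieve if an oracle chooses both the center and the radius. The answer limits every possible improvement of the rule for selecting neighborhoods. To disturb the fits at one scale, an adversary must multiply the number of points near the flat by a definite factor. There are about $\ln(1/w)$ scales, and the product of the factors is at most $1/\alpha$. The budget per scale is therefore

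$$\gamma=\frac{\ln(1/\alpha)}{\ln(1/w)}.$$

We show that this budget can be spent so that no ball escapes, even through accidental cancellation.

The contributions of this work are as follows. They concern inliers that are evenly spread down to the noise scale, with $w$ and $\gamma$ small.

- We prove that a random local PCA flat has error $O(\gamma+\sqrt w)$ with constant probability. The other points are arbitrary, and no separation between clusters is needed.
- In codimension at least 6, we construct a finite data set all of whose local PCA flats have error $\Omega(\gamma)$. For fixed $\alpha$, the oracle is thus no better in the worst case than a random scale, up to a constant.
- We give the corresponding two bounds for local $\ell_p$ fits with $0<p<2$, under the restrictions of Theorem 2. For fixed small $\alpha$, the error is polylogarithmic in $w$ when $p>1$, and a power of $w$ when $p\le1$.

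Several ideas are borrowed. Summing deviations from flatness over scales goes back to Jones [9] and David and Semmes [5]. Bishop and Jones [4] showed that non-flatness at all scales raises dimension. Our telescoping of entropy is in the spirit of Hochman and Shmerkin [7]. Reusing orthogonal coordinates cyclically along a geometric sequence of scales is a device from Assouad's embedding theorem [3].

Section 2 gives the model and the theorems, Section 3 describes the example, and Section 4 lists what remains open. The proofs are in the appendices.

## 2 The local best-fit flats heuristic with outliers

### 2.1 The model

Let $L$ be a $d$-flat. We use orthonormal coordinates $y=(t,h)\in\mathbb R^d\times\mathbb R^{D-d}$ in which $L=\{h=0\}$, and put $Q_0=[0,1)^d$. Let $0<w,\alpha<1$ and $A\ge1$. A finite set $X$ is **$(w,\alpha,A)$-data for $L$** if it has a subset $X_0$ of inliers such that:

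1. $|X_0|\ge\alpha|X|$;
2. every inlier has $t\in Q_0$ and $|h|\le w$;
3. for each dyadic cube $Q\subseteq Q_0$ of side at least $w$, the fraction $\nu(Q)$ of inliers with $t\in Q$ lies between $A^{-1}\operatorname{vol}Q$ and $A\operatorname{vol}Q$.

Nothing is assumed about $X\setminus X_0$, which may include other clusters.

A **neighborhood** of $x\in X$ with radius $r$ is a set $\mathcal N\subseteq X$ with $|\mathcal N|\ge2$ that contains all data points at distance less than $r$ from $x$, and none at distance greater than $r$. This covers both balls and sets of nearest neighbors. An **$\ell_p$ best-fit flat** of $\mathcal N$ is any $d$-flat minimizing

$$E(F)=\sum_{y\in\mathcal N}\operatorname{dist}(y,F)^p .$$

The case $p=2$ is local PCA, as used in [17].

We measure accuracy by

$$\operatorname{err}(F)=\sup_{t\in Q_0}\operatorname{dist}((t,0),F).$$

Let $P_F$ denote projection onto the direction space of $F$, and let $P_F^\perp=I-P_F$. The sine of the largest principal angle between $F$ and $L$ is

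$$\theta(F)=\|P_F^\perp P_L\|=\|P_FP_L^\perp\|.$$

Evaluating the distance to $F$ at the vertices of $Q_0$ gives $\theta(F)\le2\sqrt d\,\operatorname{err}(F)$.

The natural benchmark is an error of order $w$. Take $d+1$ dyadic cubes of small constant side at the vertices $0,e_1,\dots,e_d$ of $Q_0$, and one inlier above each. The flat through these points has error $O(w)$, because $\operatorname{dist}((t,0),F)$ is the norm of an affine function of $t$. A single RANSAC trial [6] finds such a flat with probability at least $c(d,A)\,\alpha^{d+1}$.

### 2.2 A guarantee for a random scale

**Theorem 1.** *Let $d\ge1$, $A\ge1$ and $0<p\le2$. There are $c,C>0$, depending only on $d,A,p$, with the following property. Let $X$ be $(w,\alpha,A)$-data for $L$, with $w,\gamma\le c$. Choose an inlier $x$ uniformly. Independently, choose $r$ uniformly from $\{2^{-1},\dots,2^{-n}\}$, where $n=\lfloor\log_2(1/w)\rfloor$. With probability at least $1/4$, every $\ell_p$ best-fit flat $F$ of $X\cap B(x,r)$ satisfies*

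$$\operatorname{err}(F)\le\begin{cases}C\,(\gamma^{1/(p-1)}+\sqrt w),&1<p\le2,\\[2pt] C\,(e^{-c/\gamma}+\sqrt w),&0<p\le1.\end{cases}$$

The constants do not depend on $D$, and $\alpha$ may be as small as $w^c$.

The theorem applies directly to HLM. Suppose that $X$ is $(w,\alpha,A)$-data for each of $K$ flats, in any relative position. Draw $\lceil4\alpha^{-1}\ln(K/\delta)\rceil$ independent centers from $X$, each with a random radius as above. With probability at least $1-\delta$, each of the $K$ flats has a candidate satisfying the bound.

### 2.3 A lower bound for all neighborhoods

Put $q=\lfloor p/(p-1)\rfloor$ if $1<p\le2$, and $q=2$ if $0<p\le1$. Thus $q=2$ unless $1<p\le3/2$.

**Theorem 2.** *Let $d\ge1$, $0<p\le2$ and $D-d\ge2q+2$. There are $c,C>0$, depending only on $d,p$, with the following property. Suppose that $w,\gamma\le c$, and if $p\le1$ suppose also that $\alpha\le c$. Then there is a set $X$ of $(w,\alpha,1)$-data for $L$, with all outliers farther than $w$ from $L$, such that every $\ell_p$ best-fit flat $F$ of every neighborhood of every point of $X$ satisfies*

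$$\theta(F)\ge\begin{cases}c\,\gamma^{1/(p-1)},&1<p\le2,\\[2pt] e^{-C/\gamma},&0<p\le1.\end{cases}$$

Let $\mathcal E_p(w,\alpha)$ be the supremum, over all $(w,\alpha,A)$-data, of the smallest error of a local $\ell_p$ best-fit flat. Since $\sqrt w=\exp(-\ln(1/\alpha)/(2\gamma))$, the two theorems give the following.

**Corollary 3.** *Let $D-d\ge2q+2$, and let $w$ and $\gamma$ be sufficiently small. With constants depending only on $d,A,p$,*

$$\mathcal E_p(w,\alpha)\asymp\left(\frac{\ln(1/\alpha)}{\ln(1/w)}\right)^{1/(p-1)}\quad\text{if }1<p\le2\text{ and }\gamma\ge w^{(p-1)/2},$$

$$\ln\frac1{\mathcal E_p(w,\alpha)}\asymp\frac{\ln(1/w)}{\ln(1/\alpha)}\quad\text{if }0<p\le1\text{ and }\alpha\text{ is sufficiently small}.$$

The case $p=2$ of Theorem 2 covers all flats selected by LBF and all flats in the affinities of SLBF, whatever the number of candidates, the selection energy or the rule for choosing scales. For instance, one percent of outliers can force an error of order $1/\ln(1/w)$ on all of them. On the same data, a RANSAC candidate has error $O(w)$ with constant probability.

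## 3 The example

The data consist of sheets $S_0,\dots,S_J$ that wind around $L$ at geometrically increasing distances. The sheet $S_0$ is the set of inliers. The construction has parameters $\Lambda\ge10$, $g>0$ and an integer $J\ge1$.

**Shape.** Choose $q+1$ mutually orthogonal planes in $L^\perp$, and identify each with $\mathbb C$. Call one of them $\Pi_0$. Let $\Pi_1,\Pi_2,\dots$ run cyclically through the other $q$. Put $s_j=\Lambda^{j-J-1}$, and for $0\le j\le J$ define

$$h_j(t)=s_j\exp\!\left(\frac{\mathrm i\,t_1}{100d\,s_{j+1}}\right)\in\Pi_j .$$

All these maps have the same slope $\kappa=1/(100d\Lambda)$.

**Size.** Put $\rho_0=1$ and $\rho_j=g(1+g)^{j-1}$ for $j\ge1$, so that $\sum_{i\le j}\rho_i=(1+g)^j$. Let $m$ be a power of 2, chosen sufficiently large after all the other parameters. Put $m_j=\lfloor\rho_j^{1/d}m\rfloor$ and

$$S_j=\{(t,h_j(t)):\ t\in Q_0,\ \ 2m_jt_1,\ m_jt_2,\dots,m_jt_d\in\mathbb Z\},\qquad X=\bigcup_{j=0}^JS_j .$$

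Then $\rho_j/2\le|S_j|/|S_0|\le\rho_j$.

**Parameters.**

- For $1<p\le2$, let $\Lambda$ be a large constant. Put $J=\lceil\ln(1/w)/\ln\Lambda\rceil-1$, and define $g$ by $(1+g)^J=1/\alpha$. For small $w$ and $\gamma$ we have $\gamma\le g\le1$.
- For $0<p\le1$, let $g$ be a large constant and assume $\alpha\le1/(1+g)$. Put $J=\lfloor\ln(1/\alpha)/\ln(1+g)\rfloor$ and $\Lambda=w^{-1/(J+1)}$. Then

$$\frac{\ln(1+g)}{2\gamma}\le\ln\Lambda\le\frac{\ln(1+g)}{\gamma}.\tag{1}$$

In both cases $s_0\le w<s_1$ and $(1+g)^J\le1/\alpha$. Hence $X$ is $(w,\alpha,1)$-data for $L$, and its outliers are farther than $w$ from $L$.

Informally, a ball with radius between $s_j$ and $s_{j+1}$ sees $S_j$ as a tilted flat, which pulls the fit in the plane $\Pi_j$. The next sheet pulls in an orthogonal plane, and the earlier sheets that use $\Pi_j$ are too close to $L$ to cancel the pull. When $p>1$, a small share $g$ of the points already moves the fit. When $p\le1$, we make each sheet outnumber all the earlier ones, so we can afford only about $\ln(1/\alpha)$ sheets.

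## 4 Conclusions and future work

Under the assumptions of Corollary 3, the single quantity $\gamma$ governs the worst-case accuracy of local best-fit flats. Local PCA survives even when the inliers are a vanishing fraction of the data, but its accuracy is only logarithmic in the noise. Any quantitative form of the conjecture in [17, Section 4] that admits arbitrary outliers must accept this loss. By Remark 1 below, the loss persists for several well-separated clusters.

The lower bound has limits. The outliers accumulate near $L$ at many scales, and we make no claim about outliers of bounded density. The bound concerns the flats themselves, so it does not address misclassification rates or a later global refinement. Codimension below $2q+2$ remains open, including the case of hyperplanes. So do the best constants and their dependence on $d$.

## Appendix A Proof of Theorem 1

Constants in this appendix depend only on $d,A,p$. Fix integers $k_1>k_0\ge1$ with

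$$2dA\,2^{-k_0}\le\tfrac1{12},\qquad\sqrt d\,2^{-k_1}\le\tfrac16\,2^{-k_0}.$$

Put $n'=\lfloor n/2\rfloor$. For small $w$ we have $n'\ge\max\{k_1,\ \frac12\ln(1/w),\ \frac25n\}$.

With probability at least $2/5$, the radius is $r=2^{-i-k_0}$ for some $0\le i<n'$. We condition on this event and prove the bound with conditional probability at least $3/4$. Write $x=(t_x,h_x)$ and $\mathcal N=X\cap B(x,r)$. Let $Q$ be the dyadic cube of side $\ell=2^{-i}$ containing $t_x$. Given $i$, the cube $Q$ has distribution $\nu$.

### A.1 An entropy estimate

For a dyadic cube $R$ of side $\ell_R\ge w$, put

$$\widehat R=\{(t,h)\in X:\ t\in R,\ |h|\le\ell_R\},\qquad\mu(R)=|\widehat R|/|X_0|\ge\nu(R).$$

For $0\le j\le n$, let $H_j=\sum_R\nu(R)\ln(\mu(R)/\nu(R))$, where $R$ ranges over the cubes of side $2^{-j}$. Then $H_j\ge0$ and $H_0\le\ln(1/\alpha)$.

Fix $0\le k\le n'$. For the subcubes $R\subseteq Q$ of side $2^{-k}\ell$, put $a_R=\nu(R)/\nu(Q)$ and $b_R=\mu(R)/\mu(Q)$. Define

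$$\Delta_k=\sum_Ra_R\ln(a_R/b_R).$$

Let $\tau_k$ be the fraction of points of $\widehat Q$ with $|h|>2^{-k}\ell$. Then $\sum a_R=1$ and $\sum b_R=1-\tau_k$. The inequality

$$a\ln(a/b)\ge2a\bigl(1-\sqrt{b/a}\bigr)=a-b+(\sqrt a-\sqrt b)^2$$

gives

$$\Delta_k\ge\tau_k+\sum_R(\sqrt{a_R}-\sqrt{b_R})^2\ge0.\tag{2}$$

Expanding the logarithm shows that $\mathbb E[\Delta_k\mid i]=H_i-H_{i+k}$. Averaging over $i$ and telescoping, we obtain

$$\mathbb E\,\tau_k\le\mathbb E\,\Delta_k\le\frac{k\ln(1/\alpha)}{n'}\le2k\gamma.\tag{3}$$

Here we used $H_j\le H_0$ for $j\le n'$, which follows from (2).

### A.2 Two likely events

The first event is that $t_x$ lies in a subcube of $Q$ of side $r$ that does not touch the boundary of $Q$. It fails with probability at most $2dA2^{-k_0}\le1/12$. On this event $\mathcal N\subseteq\widehat Q$, since $|h|\le w+r\le2r\le\ell$ on $\mathcal N$.

The second event is that $\Delta_{k_1}\le a_*/4$, where $a_*=A^{-2}2^{-dk_1}$. By (3) and Markov's inequality, it fails with probability at most $1/12$ when $\gamma$ is small. Since $a_R\ge a_*$, on this event (2) gives

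$$|\widehat R|\ge\tfrac14a_*|\widehat Q|\quad\text{for every subcube }R\subseteq Q\text{ of side }2^{-k_1}\ell.\tag{4}$$

Assume that both events occur.

### A.3 Comparison with $L$

Let $F$ be a best-fit flat of $\mathcal N$. Write

$$f(t)=\operatorname{dist}((t,0),F)=|b+B(t-t_x)|,$$

where $B$ is linear and $\|B\|=\theta(F)$. Put $\lambda=|b|+\|B\|r$. Then

$$\operatorname{err}(F)\le\sqrt d\,\lambda/r\le C\lambda/\ell,\tag{5}$$

so it suffices to bound $\lambda$. We may assume $\lambda>0$.

For $y=(t,h)\in\mathcal N$ we have $f(t)\le\lambda$ and $|P_F(0,h)|\le2r\|B\|\le2\lambda$. The triangle inequality therefore gives

$$\operatorname{dist}(y,F)\ge f(t)-|h|,\qquad\operatorname{dist}(y,F)\ge|h|-3\lambda.\tag{6}$$

Moving from $t_x$ along a top singular direction of $B$, with a suitable sign, we find $t'$ with

$$|t'-t_x|=r/2,\qquad f(t')\ge\max\{|b|,\|B\|r/2\}\ge\lambda/3.$$

Let $R\subseteq Q$ be the cube of side $2^{-k_1}\ell$ containing $t'$. Its diameter is at most $r/6$, so $f\ge\lambda/6$ on $R$. Points of $\widehat R$ satisfy $|t-t_x|\le2r/3$ and $|h-h_x|\le r/3$. Thus $\widehat R\subseteq\mathcal N$.

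Put $G(y)=\lambda|h|^{p-1}$ if $p>1$, and $G(y)=\min\{|h|,\lambda\}^p$ if $p\le1$. The second inequality in (6) yields

$$\operatorname{dist}(y,F)^p-|h|^p\ge-CG(y)\qquad(y\in\mathcal N).$$

For $y\in\widehat R$, the right side can be improved to $c\lambda^p-CG(y)$. Indeed, if $|h|\le\lambda/24$, then $\operatorname{dist}(y,F)\ge\lambda/8$ by (6). Otherwise $G(y)\ge c\lambda^p$, and we enlarge $C$.

We sum over $\mathcal N$ and use $E(F)\le E(L)$ together with (4). This gives

$$\lambda^p\le\frac{C_1}{|\widehat Q|}\sum_{y\in\widehat Q}G(y).\tag{7}$$

**The case $p>1$.** Splitting the heights in (7) dyadically gives

$$(\lambda/\ell)^{p-1}\le C\sum_{k=1}^{n'}2^{-k(p-1)}\tau_k+C\,2^{-n'(p-1)}.$$

By (3), the sum has expectation $O(\gamma)$. It is therefore at most $C\gamma$ outside an event of probability $1/12$.

**The case $p\le1$.** For every $k$, (7) gives

$$\lambda^p\le C_1(2^{-k}\ell)^p+C_1\tau_k\lambda^p.$$

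Take $k=\min\{n',\lfloor1/(48C_1\gamma)\rfloor\}$. By (3), $\tau_k\le1/(2C_1)$ outside an event of probability $1/12$. In that case $\lambda/\ell\le C2^{-k}$.

In both cases the three exceptional events have total probability at most $1/4$. The theorem follows from (5) and $2^{-n'}\le2\sqrt w$. ∎

## Appendix B Proof of Theorem 2

Let $X$ be the set of Section 3. Until $\Lambda$ or $g$ is fixed, the constants $c,C$ depend only on $d,p$ and are independent of these two parameters.

### B.1 The contents of a neighborhood

Let $\mathcal N$ be a neighborhood of $x=(t_x,h_x)\in S_k$. We may take its radius to be $r=\max_{y\in\mathcal N}|y-x|\le3d$. Let $j$ be the largest element of

$$\{k\}\cup\{0\le i\le J:\ 4s_i\le r\}.$$

Then $r<4s_{j+1}$ if $j<J$, while $s_{J+1}=1$. So in all cases

$$r\le4d\,s_{j+1}.\tag{8}$$

The distance from $x$ to $S_i$ is at least $|s_i-s_k|$. Hence $\mathcal N$ meets only sheets with $i\le j+1$.

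Moreover, $\mathcal N$ contains every point of $S_j$ with $|t-t_x|\le r/3$. For $j=k$ this follows from the bound on the slope. For $j>k$ it follows from $|h_j(t)-h_x|\le2s_j\le r/2$.

Call $\mathcal N$ **small** if $r<s_j/2$, and **large** otherwise. A small neighborhood has $j=k$ and is contained in $S_j$.

Put $n_i=|\mathcal N\cap S_i|$ and $V=|S_0|r^d$. For a large neighborhood we have $r\ge s_0/2$, so all the grids are arbitrarily fine relative to $r$. Counting grid points gives

$$n_i\le C\rho_iV\ \text{ for all }i,\qquad n_j\ge c\rho_jV.\tag{9}$$

Similarly, a slab $|t_1-\tau|\le\eta r$ contains at most $C\rho_iV(\eta+1/(m_ir))$ points of $\mathcal N\cap S_i$. Let $0<\zeta\le1$, and take $\eta$ to be a small multiple of $\zeta$. Provided that $m_ir\ge C/\zeta$, we find that

$$n_i\ge\zeta\rho_iV\quad\Longrightarrow\quad\sum_{\mathcal N\cap S_i}(t_1-\tau)^2\ge c\zeta^2r^2n_i\ \text{ for all }\tau\in\mathbb R.\tag{10}$$

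In particular,

$$\sum_{\mathcal N\cap S_j}(t_1-\tau)^2\ge c\,r^2n_j\quad\text{for all }\tau\in\mathbb R.\tag{11}$$

Inequality (11) also holds for small neighborhoods. If $m_jr$ exceeds a large constant, the same count applies. Otherwise $n_j\le C$. In that case $\mathcal N$ contains $x$ and a nearest neighbor of $x$, whose first coordinates differ by $1/(2m_j)\ge cr$. These two points suffice.

### B.2 A perturbation

Let $F$ be a best-fit flat of $\mathcal N$. Suppose for a contradiction that $\theta(F)\le\varphi$, where $\varphi\le1/2$ will be chosen below. Then $F$ is a graph

$$h=b+B(t-t_x),\qquad\|B\|\le2\varphi.$$

The residual $z=h-b-B(t-t_x)$ of a point $y=(t,h)$ satisfies

$$(1+4\varphi^2)^{-1/2}|z|\le\operatorname{dist}(y,F)\le|z|.$$

A flat through $x$ has energy at most $|\mathcal N|r^p$. So $F$ passes within $r$ of some point of $\mathcal N$, and therefore $|z|\le Cr$ throughout $\mathcal N$.

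Fix $i\in\{j,j+1\}$ with $i\le J$, and choose a unit vector $u\in\Pi_i$ orthogonal to $b$. Then

$$|\langle z,u\rangle-\langle h,u\rangle|\le2\varphi r\quad\text{on }\mathcal N.\tag{12}$$

The function $\langle h_i(t),u\rangle$ is a sinusoid in $t_1$ with maximal slope $\kappa$. Its absolute value is at least $\kappa/2$ times the distance from $t_1$ to its nearest zero. By (8), consecutive zeros are more than $6r$ apart.

If there is a zero $\tau$ within $2r$ of the first coordinate of $t_x$, put $\psi(t)=\pm(t_1-\tau)$. Otherwise put $\psi(t)=\pm r$. With the appropriate sign,

$$|\psi|\le3r,\qquad\psi(t)\,\langle h_i(t),u\rangle\ge\tfrac\kappa2\,\psi(t)^2\qquad\text{whenever }|t-t_x|\le r.\tag{13}$$

Both forms of $\psi$ satisfy the lower bounds (10) and (11), with $\psi^2$ in place of $(t_1-\tau)^2$.

For $\varphi\le\varepsilon\le\kappa/2$, let $F'$ be the graph of $b+B(t-t_x)+\varepsilon\psi(t)u$. This is a $d$-flat, and its residual is $z'=z-\varepsilon\psi u$. On $\mathcal N\cap S_i$, (12) and (13) give

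$$|z'|^2\le|z|^2+12\varepsilon\varphi r^2-\tfrac12\varepsilon\kappa\psi^2.$$

The function $v\mapsto v^{p/2}$ is concave and subadditive, and its derivative is at least $cr^{p-2}$ for $0<v\le Cr^2$. Hence, on this sheet,

$$|z'|^p-|z|^p\le C(\varepsilon\varphi)^{p/2}r^p-c\,\varepsilon\kappa\,r^{p-2}\psi^2 .$$

Passing from residuals to distances, we conclude that

$$\begin{aligned}E(F')-E(F)\le{}&-c\,\varepsilon\kappa\,r^{p-2}\sum_{\mathcal N\cap S_i}\psi^2+C\bigl((\varepsilon\varphi)^{p/2}+\varphi^2\bigr)r^p|\mathcal N|\\&+\sum_{\mathcal N\setminus S_i}\bigl(|z'|^p-|z|^p\bigr).\end{aligned}\tag{14}$$

To bound the last sum, consider a sheet $S_l$ with $l\ne i$ that meets $\mathcal N$. Then $l\le i+1$, so the choice of planes gives

$$|\langle h_l(t),u\rangle|\le\sigma_l:=\begin{cases}s_l,&1\le l\le i-q,\\0,&\text{otherwise.}\end{cases}\tag{15}$$

We now choose $i,\varepsilon,\varphi$ so that the right side of (14) is negative. This contradicts the minimality of $F$.

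### B.3 The case $1<p\le2$

Take $i=j$ and $\varphi=\varepsilon$. For any $a$, the derivative of $\xi\mapsto(a^2+\xi^2)^{p/2}$ is at most $p|\xi|^{p-1}$ in absolute value. By (12) and (15), each point of $\mathcal N\cap S_l$ with $l\ne j$ therefore satisfies

$$|z'|^p-|z|^p\le C\varepsilon r\,\sigma_l^{p-1}+C\varepsilon^pr^p .$$

Suppose that $\mathcal N$ is large. For $1\le l\le j$ we have $\rho_l\le\rho_j$ and $s_l/r\le2\Lambda^{l-j}$. Also $\sum_{l\le j+1}\rho_l\le4\rho_j/g$, because $g\le1$. By (9),

$$\sum_{l\ne j}n_l\sigma_l^{p-1}\le C\Lambda^{-q(p-1)}r^{p-1}n_j,\qquad|\mathcal N|\le Cn_j/g.$$

Both inequalities are trivial if $\mathcal N$ is small. Substituting them and (11) into (14) yields

$$E(F')-E(F)\le\varepsilon\,r^pn_j\left(-\frac c\Lambda+\frac C{\Lambda^{q(p-1)}}+\frac{C\varepsilon^{p-1}}g\right).$$

Since $q(p-1)>1$, we can fix $\Lambda=\Lambda(d,p)$ so that the second term is at most $c/(3\Lambda)$. Next take $\varepsilon=c'g^{1/(p-1)}$. Choose $c'=c'(d,p)$ so small that $\varepsilon\le\kappa/2$ and the third term is at most $c/(3\Lambda)$.

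The right side is then negative. Consequently

$$\theta(F)>c'g^{1/(p-1)}\ge c'\gamma^{1/(p-1)}.$$

### B.4 The case $0<p\le1$

Take $\varepsilon=\Lambda^{-4}$ and $\varphi=\Lambda^{-12/p}$, so that

$$(\varepsilon\varphi)^{p/2}+\varphi^2\le2\Lambda^{-6}.$$

We will fix $g$ first and then require $\Lambda$ to be large. By (1), the latter holds when $\gamma$ is small.

If $\mathcal N$ is small, take $i=j$. By (11), the right side of (14) is at most $r^p|\mathcal N|(-c\Lambda^{-5}+C\Lambda^{-6})$, which is negative.

Now let $\mathcal N$ be large. By (9),

$$\sum_{l<j}n_l\le Cn_j/g,\qquad|\mathcal N|\le Cg\,n_j.\tag{16}$$

On $\mathcal N$, both $|z|$ and $\operatorname{dist}(y,F)$ differ from $|h-b|$ by at most $C\varphi r\le C\Lambda^{-11}s_j$. A point close to $F$ may resist the perturbation when $p\le1$, so we first show that $F$ is far from all sheets but one.

**Step 1: $|b|\ge s_j/5$.** Suppose not. Replace the $\Pi_j$-component of $b$ by $h_j(t_x)$, and call the result $b'$. Let $F''=\{h=b'\}$. We compare the two offsets on each part of $\mathcal N$.

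- On $S_j$ we have $|h-b|\ge4s_j/5$. By (8), $|h-b'|\le s_j/5+\kappa r<s_j/4$.
- On the earlier sheets, $|h-b'|\le2s_j$.
- On $S_{j+1}$ we have $h\perp\Pi_j$, so $|h-b'|^2\le|h-b|^2+s_j^2$. Since $|h-b|\ge s_{j+1}/2$, concavity gives $|h-b'|^p-|h-b|^p\le C\Lambda^{p-2}s_j^p$.

Together with (16), these bounds give

$$E(F'')-E(F)\le n_js_j^p\left(-c+C/g+Cg\Lambda^{p-2}+Cg\Lambda^{-11p}\right).$$

Fix $g=g(d,p)$ so that $C/g\le c/2$. For large $\Lambda$ the right side is negative, a contradiction. From now on, constants may depend on this $g$.

**Step 2: choice of the sheet.** If $j=J$ or $|b|\le s_{j+1}/2$, take $i=j$. Otherwise take $i=j+1$.

In the second case, $E(F)\le E(L)$ implies

$$n_j(s_{j+1}/4)^p\le Cn_js_j^p+n_{j+1}s_{j+1}^p .$$

Thus $n_{j+1}\ge cn_j\ge c\rho_{j+1}V$ for large $\Lambda$. In either case, (10), (11) and (16) give

$$\sum_{\mathcal N\cap S_i}\psi^2\ge c\,r^2|\mathcal N|.$$

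In either case we also have $|b|\ge s_i/5$. If $\mathcal N$ meets $S_{i+1}$, then $i=j<J$ and $|b|\le s_{i+1}/2$. It follows that $|z|\ge s_i/20$ on $\mathcal N\setminus S_i$.

**Step 3: the perturbation lowers the energy.** On $\mathcal N\setminus S_i$, (12) and (15) give

$$|z'|^2-|z|^2\le C\varepsilon r\,(s_i\Lambda^{-2}+\varepsilon r).$$

By concavity, Step 2 and the bound $r\le4d\Lambda s_i$,

$$|z'|^p-|z|^p\le Cs_i^{p-2}\varepsilon r\,(s_i\Lambda^{-2}+\varepsilon r)\le Cr^p\bigl(\varepsilon\Lambda^{-1-p}+\varepsilon^2\Lambda^2\bigr).$$

Hence (14) becomes

$$E(F')-E(F)\le r^p|\mathcal N|\left(-c\Lambda^{-5}+C\Lambda^{-5-p}+C\Lambda^{-6}\right),$$

which is negative for large $\Lambda$. We conclude that $\theta(F)>\Lambda^{-12/p}$. By (1), this is at least $e^{-C/\gamma}$. ∎

**Remark 1.** For $p=2$ and $D-d\ge7$, the example extends to any fixed number $K$ of separated clusters, with constants depending also on $K$. Let $e$ be a unit vector orthogonal to $L$ and to all the planes $\Pi_j$. Take the union of the copies $X+10dk\,e$ for $0\le k<K$. The fraction of outliers is still at most $1-\alpha$.

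A neighborhood within one copy is covered by Theorem 2. Any other neighborhood contains the whole copy in which its center lies. For such a neighborhood, apply B.2 and B.3 with $i=j=J$, using $\sqrt d$ in place of $r$ as the bound on $|t-t_x|$, and using $|z|\le CK$. Since $u\perp e$, (13) and (15) hold in every copy. The full copy supplies the same gain as before, and the losses grow by a factor depending only on $K$. After enlarging $\Lambda$, every local best-fit flat makes an angle of at least $c(d,K)\gamma$ with each of the $K$ true flats.
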